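\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pf}{\noindent\textbf{Proof}: }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{A Conservation Law for Coded Random Projections, Optimal NonLinear Estimators, and the Exact Cost of Re-Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A code for random projections is fixed before the similarity of the data is known, and tuning it for one similarity level costs accuracy at others. We show that this trade-off obeys a \textbf{conservation law}. For every $B$-bit code, the Kullback--Leibler divergence between the correlations $e^{-t}$ and $e^{-rt}$, integrated against $dt/t$, is at most $\psi(r)B\ln 2$, where $\psi(r)=\ln r+1/r-1$. The constant is sharp for every $r>0$.

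\medskip\noindent We then determine the optimal code length, including the leading constant, when all squared distances down to $d_0\to0$ must be handled. For every $c>1$, $c$-approximate \textbf{re-ranking} of $N$ candidates takes $(1+o(1))\ln N\,\log_2(1/d_0)/\psi(c^2)$ bits per vector. We obtain the corresponding formula for estimating distances with relative error $\epsilon$ and failure probability $\delta$, whenever at least one of $\epsilon,\delta$ tends to zero.

\medskip\noindent The lower bounds apply to all data-independent codes, even if the query is not compressed. They are attained by uniformly quantized Gaussian projections with a simple nonlinear estimator.
\end{abstract}

\section{Introduction}

Large similarity search systems often keep only a short code for each data vector. Hash tables return a list of candidates, and the codes are then used to estimate similarities and re-rank the list. Li, Mitzenmacher and Shrivastava~\cite{LMS} studied this step for random projections quantized to two bits. They computed the Fisher information as a function of the similarity and found that no threshold $w$ is best everywhere. Because $w$ is chosen before the data are seen, they recommended a compromise.

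Their analysis suggests two questions. Is such a compromise forced on every code? And if many similarity levels have to be served at once, can some other code do better than quantized projections with the same memory? We show that the compromise is forced, and that no code does better to first order.

\subsection{Data Correlation and Codes}

The data are unit vectors $u,v\in\mathbb{R}^D$, with correlation $\rho=\sum_i u_iv_i$ and squared distance $d=2(1-\rho)$. A \emph{$B$-bit code} is a map $h$ from unit vectors to $\{0,1\}^B$. It is chosen by a random seed, which is independent of the data and known to the estimator. We assume nothing else about $h$.

Guarantees are required for all inputs with $d\ge d_0$. The \emph{cost} of a task is the least $B$ that suffices in every dimension $D$. In our upper bounds the estimator sees $h(u)$ and $h(v)$. In our lower bounds it may see $h(u)$ and the query $v$ itself.

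\subsection{Random Projections and Quantization}\label{sec_code}

Let $x,y\in\mathbb{R}^k$ be the projections of $u,v$ by a matrix of independent $N(0,1)$ entries. We use the quantizer of~\cite{Datar},
\begin{align}\label{eqn_h}
h^{(j)}(u)=\lfloor (x_j+q_j)/w\rfloor,\qquad q_j\sim \text{uniform}(0,w),
\end{align}
together with the statistic
\[
S=\frac1k\sum_{j=1}^kW_j^2,\qquad W_j=w\big(h^{(j)}(u)-h^{(j)}(v)\big).
\]
Estimators based on $S$ are nonlinear in the sense of~\cite{LMS}, since they use more than the collision counts. Each $W_j$ is the unbiased randomized rounding of $x_j-y_j\sim N(0,d)$ to a multiple of $w$. Writing $\chi^2_k=\|x-y\|^2/d$, we therefore have
\begin{align}\label{eqn_round}
\Big|\sqrt{S/d}-\sqrt{\chi^2_k/k}\Big|\le w/\sqrt d .
\end{align}
With $\psi(r)=\ln r+1/r-1$, the standard Chernoff bounds read
\begin{align}\label{eqn_chernoff}
\Pr\Big(\frac{\chi^2_k}{k}\le \frac1r\Big)\le e^{-k\psi(r)/2}\ \ (r>1),\qquad
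\Pr\Big(\frac{\chi^2_k}{k}\ge \frac1r\Big)\le e^{-k\psi(r)/2}\ \ (r<1).
\end{align}

The code $\mathcal{C}_k$ takes $w^2=d_0/\ln(1/d_0)$ and a large constant $R$. It stores the integer vector (\ref{eqn_h}) if $\|x\|^2\le R^2k$, and an overflow symbol otherwise. Comparing volumes shows that at most $(\sqrt{2\pi e}\,(R/w+2))^k$ integer vectors occur. So, uniformly in $k$, the length of $\mathcal{C}_k$ is at most
\begin{align}\label{eqn_length}
(1+o(1))\,\frac k2\log_2\frac1{d_0}\qquad (d_0\to0).
\end{align}
Overflow has probability at most $e^{-k\psi(R^{-2})/2}$, and $\psi(R^{-2})\to\infty$ as $R\to\infty$.

Our main results, Theorems~\ref{thm_rank} and~\ref{thm_est}, say that $\mathcal{C}_k$ is optimal for re-ranking and for estimation. Both rest on the ideas of the next section.

\section{A Conservation Law}

\subsection{Similarity as Elapsed Time}\label{sec_chain}

Consider a continuous-time Markov chain on a finite set, with generator $\cL$, reversible for a positive distribution $\pi$. Thus $a_{ij}=\pi_i\cL_{ij}$ is symmetric. Sums over $i,j$ exclude $i=j$. With $\langle f,g\rangle=\sum_i\pi_if(i)g(i)$,
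\begin{align}\label{eqn_form}
\langle \cL f,g\rangle=\langle f,\cL g\rangle=\sum_{i,j}a_{ij}f(i)\big(g(j)-g(i)\big).
\end{align}
Let $p_t=e^{t\cL}p_0$ be the density at time $t$ relative to $\pi$, and assume $p_t>0$ for $t>0$. Put $H=\langle p_0,\ln p_0\rangle$. The relative entropy decreases at the rate
\[
\cE(t)=-\frac{d}{dt}\langle p_t,\ln p_t\rangle=\sum_{i<j}a_{ij}\big(p_t(i)-p_t(j)\big)\ln\frac{p_t(i)}{p_t(j)}\ge0,
\]
so $\int_0^\infty\cE(t)\,dt\le H$. Each $p_t(i)$ is analytic in $t$. Hence $\cE(t)=O(\ln(1/t))$ as $t\to0$.

Every code gives such a chain. Let $X_0$ be uniform on the cube $\{\pm D^{-1/2}\}^D$, and let each sign of $X_t$ flip independently at rate $1/2$. Then $\|X_0-X_t\|^2$ is $4/D$ times a binomial variable, and its mean is
\[
d(t)=2(1-e^{-t}).
\]
The cube contains finitely many inputs. By Carath\'eodory's theorem, we may assume that the seed takes finitely many values, without changing the expected error on any of these inputs.

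The \emph{coded chain} has state $(\text{seed},h(X_0),X_t)$, of which only the last component moves. We let $\pi$ be the law obtained when $X_t$ is replaced by an independent uniform point, and we discard null states. Then $H$ is the entropy of $h(X_0)$ given the seed, so
\[
H\le B\ln2 .
\]
An estimator for $u=X_0$, $v=X_t$ is a function of the state at time $t$.

\subsection{Likelihood Ratios and a Change of Clock}

For a positive array $f=(f_{ij})$, define
\[
\Sigma(f)=\sum_{i,j}a_{ij}f_{ij}\ln\frac{f_{ij}}{f_{ji}}=\sum_{i<j}a_{ij}(f_{ij}-f_{ji})\ln\frac{f_{ij}}{f_{ji}}\ge0 .
\]
The following inequality is the Legendre dual of the bound on current fluctuations in~\cite{GHPE}.

\begin{lemma}\label{lem_edge}
Let $\lambda_{ij}=\varphi(j)-\varphi(i)$ for some function $\varphi$. For $\alpha\in\mathbb{R}$ and $\kappa>0$,
\[
\sum_{i,j}a_{ij}f_{ij}\big[\alpha\lambda_{ij}-\kappa(e^{\lambda_{ij}}-1)\big]\le\frac{(\alpha-\kappa)^2}{4\kappa}\,\Sigma(f).
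\]
\end{lemma}
\pf Fix $i<j$ and write $f_{ij}=se^\beta$, $f_{ji}=se^{-\beta}$, $\lambda=\lambda_{ij}$. Apart from the factor $a_{ij}$, this pair contributes
$2s[\alpha\lambda\sinh\beta-\kappa(\cosh(\beta+\lambda)-\cosh\beta)]$.
Since $y\mapsto\cosh\sqrt y$ is convex, the contribution is at most
\[
2s\,\frac{\sinh\beta}{\beta}\Big[(\alpha-\kappa)\beta\lambda-\frac{\kappa\lambda^2}{2}\Big]\le\frac{(\alpha-\kappa)^2}{4\kappa}\cdot4s\beta\sinh\beta .
\]
Finally, $4s\beta\sinh\beta=(f_{ij}-f_{ji})\ln(f_{ij}/f_{ji})$. \eop

Let $\tau(s)$ be a smooth function with $\tau(0)=0$, $\dot\tau(0)=1$, and $\tau(s)>0$ for $s>0$ in the interval considered. It need not be monotone. Put $K(s)=\KL(p_{\tau(s)}\|p_s)$. Analyticity gives $p_{\tau(s)}/p_s\to1$ as $s\to0$, so $K(0+)=0$. Take $\varphi=\ln(p_\tau/p_s)$. By (\ref{eqn_form}) and Lemma~\ref{lem_edge} with $f_{ij}=p_\tau(i)$,
\begin{align}\notag
K'(s)&=\dot\tau\langle\cL p_\tau,\varphi\rangle-\langle\cL p_s,e^\varphi\rangle\\\label{eqn_clock}
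&=\sum_{i,j}a_{ij}p_\tau(i)\big[\dot\tau\lambda_{ij}-(e^{\lambda_{ij}}-1)\big]\le\frac{(\dot\tau-1)^2}{4}\,\cE(\tau).
\end{align}

\subsection{Divergence and Fisher Information}

Let $J(t)=t^2\langle(\partial_tp_t)^2/p_t,1\rangle$ be the Fisher information about $\ln t$, and define
\[
G(t)=2\int_0^t(s/t)^2\,\cE(s)\,ds .
\]

\begin{theorem}\label{thm_law}
For every chain as above and every $r>0$,
\begin{align}\label{eqn_law}
\int_0^\infty\KL(p_t\|p_{rt})\,\frac{dt}{t}\le\psi(r)\,H .
\end{align}
Moreover, $J(t)\le G(t)$ and $\int_0^\infty G(t)\,dt/t\le H$.
\end{theorem}
\pf On $[0,rt]$ use the quadratic clock
\begin{align}\label{eqn_quad}
\tau(s)=s-\frac{r-1}{r^2}\,\frac{s^2}{t},\qquad\text{for which }\tau(rt)=t .
\end{align}
Put $\beta=1-1/r$ and $s=rty$. Then $\tau=rty(1-\beta y)$ and $\dot\tau-1=-2\beta y$. Integrating (\ref{eqn_clock}) gives
\begin{align}\label{eqn_point}
\KL(p_t\|p_{rt})\le\int_0^1\beta^2y^2\,\cE\big(rty(1-\beta y)\big)\,rt\,dy .
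\end{align}
Integrate against $dt/t$ and exchange the integrals. The result is at most
\[
H\int_0^1\frac{\beta^2y}{1-\beta y}\,dy=H\big(-\beta-\ln(1-\beta)\big)=\psi(r)H .
\]
Next divide (\ref{eqn_point}) by $\beta^2/2$ and let $r\to1$. Dominated convergence gives $J\le G$. The last claim follows from $\int_s^\infty2(s/t)^2\,dt/t=1$. \eop

We can now state the law for the Gaussian model of~\cite{LMS}. It allows any number of projections to be coded jointly.

\begin{theorem}\label{thm_gauss}
Let $h_1,h_2$ be measurable functions on $\mathbb{R}^k$ with finitely many values, possibly depending on a seed. Suppose $h_1$ has at most $2^B$ values. Let $P_\rho$ be the law of $(\text{seed},h_1(x),h_2(y))$, with Fisher information $I(\rho)$. Then
\[
\int_0^\infty\KL(P_{e^{-t}}\|P_{e^{-rt}})\,\frac{dt}{t}\le\psi(r)B\ln2,\qquad
\int_0^1I(\rho)\,\rho\ln\frac1\rho\,d\rho\le B\ln2 .
\]
Neither bound holds with a smaller constant in front of $B$.
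\end{theorem}
\pf Condition on the seed. First suppose that the cells have boundaries of measure zero. Replace each coordinate of $x$ and $y$ by a normalized sum of $n$ signs of $X_0$ and $X_t$, where $\rho=e^{-t}$. Theorem~\ref{thm_law} and data processing give both inequalities for these variables.

As $n\to\infty$, the region probabilities converge by the central limit theorem. Their Fourier or Hermite expansions are power series in $\rho$ whose coefficients have absolute sum at most one. Hence their derivatives also converge on $(-1,1)$. Lower semicontinuity and Fatou's lemma preserve the inequalities. Approximating general cells in measure, and repeating this limiting argument, removes the condition on boundaries. Sharpness is shown next. \eop

\subsection{The Choice of $w$}

Take one projection and keep (\ref{eqn_h}) modulo $2^B$, as in~\cite{Boufounos}, where $2^Bw\le1$. With $\nu=2\pi/(2^Bw)$, the two codes determine $T=2(1-\cos\nu W)/\nu^2$. Poisson summation gives
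\[
E\cos\nu W=\sum_{l\in\mathbb{Z}}\Big(\frac{\sin(\nu_lw/2)}{\nu_lw/2}\Big)^2e^{-\nu_l^2d/2},\qquad \nu_l=\nu+2\pi l/w .
\]
Suppose $w^2\ll d\ll4^Bw^2$. All terms decrease in $d$, so the term $l=0$ shows that $\partial_dET\ge1-o(1)$. Also $T/d\to\chi_1^2$ in law and $T\le W^2$, so $\mathrm{Var}(T)\sim2d^2$. At correlation $\rho^r$, the limit of $T/d$ is $r\chi_1^2$ instead. The Cram\'er--Rao inequality and lower semicontinuity of divergence give
\[
(1-\rho)^2I(\rho)\ge\tfrac12-o(1),\qquad \KL(P_\rho\|P_{\rho^r})\ge\tfrac12\psi(r)-o(1).
\]
As $B\to\infty$, these bounds hold on a range of logarithmic length $(2-o(1))B\ln2$. Thus Theorem~\ref{thm_gauss} is sharp.

On a logarithmic distance axis, one projection supplies a rectangle of Fisher information, of height $1/2$ and width $2B\ln2$. Changing $w$ slides the rectangle. Independent projections stack these rectangles, and no code obtains more area per bit.

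\section{Other Bounds and Coding Schemes}

For estimation with relative error, reductions from augmented indexing give lower bounds of order $\epsilon^{-2}\ln(1/\delta)$ times the number of scales~\cite{KNW,JW,MWY}. They do not identify the constant. The sharp threshold $4\epsilon^{-2}\ln(1/\delta)$ is known for the \emph{dimension} of a random linear embedding~\cite{BGK}, but that does not constrain general codes. To our knowledge, the constants in Theorems~\ref{thm_rank} and~\ref{thm_est} do not appear in the literature.

Hadar, Liu, Polyanskiy and Shayevitz~\cite{HLPS} proved that the minimax squared error for estimating $\rho$ with $B$ bits of communication is $(1+o(1))/(2B\ln2)$. Near a given $\rho$, their bounds differ by a factor that tends to $4$ as $\rho\to1$, and their best protocol there is tuned to that $\rho$. Ordentlich and Polyanskiy~\cite{OP} found the optimal additive distortion for inner products of independent Gaussian vectors. Neither work addresses the competition between similarity levels. If the whole data set is encoded jointly, the dependence on $d_0$ can be made doubly logarithmic~\cite{IW}. Such encodings are outside our model.

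Fisher information has been used to compare sketches for Hamming distance~\cite{Hua} and for cardinality~\cite{PW}. The closest inequality to Theorem~\ref{thm_law} that we know comes from stochastic thermodynamics. Nishiyama and Hasegawa~\cite{NH} proved $J(t)\le\frac12\int_0^t\cE(s)\,ds$ by changing the speed of a chain uniformly. That bound is not integrable against $dt/t$. The quadratic clock instead charges each similarity level mainly to the entropy lost near that level. Section~\ref{sec_fixed} borrows the form of the perturbed jump rates used in~\cite{NH}.

\section{Re-Ranking for $c$-Approximate Near Neighbor Search}

A query $v$ and candidates $u_1,\dots,u_N$ have squared distances $d_i\ge d_0$. Using their codes, we must return an index $i$ with $\sqrt{d_i}\le c\min_j\sqrt{d_j}$, with probability at least $1-\delta$. The rule may examine all the codes jointly.

\begin{theorem}\label{thm_rank}
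Fix $c>1$. Let $N\to\infty$, $d_0\to0$ and $\delta\to0$, with $\ln(1/\delta)=o(\ln N)$. The cost of re-ranking is
\[
(1+o(1))\,\frac{\ln N}{2\ln c+c^{-2}-1}\,\log_2\frac1{d_0}\quad\text{bits per vector}.
\]
\end{theorem}
\pf \emph{Upper bound.} As in~\cite{IN}, the main danger is contraction of the far candidates. Fix $\eta>0$, use $\mathcal{C}_k$ with $k=\lceil2(1+\eta)\ln N/\psi(c^2)\rceil$, and return a candidate with the smallest $S$. Choose $\zeta>0$ with $1+2\zeta<c$ and
$(1+\eta)\,\psi\big(c^2/(1+2\zeta)^2\big)>\psi(c^2)$.

For $R$ large, (\ref{eqn_chernoff}) and a union bound show that the following hold with probability $1-N^{-\Omega(1)}$: no code overflows, a fixed nearest candidate has $\sqrt{\chi_k^2/k}\le1+\zeta$, and every candidate has $\sqrt{\chi_k^2/k}\ge(1+2\zeta)/c$. By (\ref{eqn_round}), the answer is then correct. Apply (\ref{eqn_length}) and let $\eta\to0$.

\emph{Lower bound.} Fix $r>c^2$. Choose $t_1>0$ such that $d(rt)>c^2d(t)$ and $d(t)>t$ on $(0,t_1]$, and let $t\in[d_0,t_1]$. Draw $v$ uniformly from the cube and an index $i$ uniformly from $\{1,\dots,N\}$. Generate the candidates by independent walks from $v$, of duration $t$ for $u_i$ and $rt$ for the others. If $D$ is large enough then, for every such $t$, with probability at least $1-\delta$ the input is valid and $i$ is the only correct answer. So the rule finds $i$ with probability at least $1-2\delta$.

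Let $P^{(i)}$ be the law of the seed, $v$ and the codes, given $i$. Let $Q$ be their law when all walks have duration $rt$. Given the seed and $v$, the codes are independent. By reversibility, $\KL(P^{(i)}\|Q)=\KL(p_t\|p_{rt})$ for the coded chain. Under $Q$, an independent uniform index is guessed with probability $1/N$. Data processing therefore gives Fano's inequality
\[
\KL(p_t\|p_{rt})\ge(1-2\delta)\ln N-\ln2 .
\]
By (\ref{eqn_law}), $\psi(r)B\ln2\ge\big((1-2\delta)\ln N-\ln2\big)\ln(t_1/d_0)$. Take the limit in the theorem, and then let $r\downarrow c^2$. \eop

For example, when $c=2$, each halving of $d_0$ costs about $1.57\ln N$ bits per vector.

\section{Optimal NonLinear Estimators}

We now require $\Pr(|\hat d-d|>\epsilon d)\le\delta$ whenever $d\ge d_0$. Let $\Phi$ be the standard normal cdf, and put
\[
z=\Phi^{-1}(1-\delta/2),\qquad b=\frac1{2\epsilon}\ln\frac{1+\epsilon}{1-\epsilon},\qquad r_\pm=\frac1{b(1\mp\epsilon)} .
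\]
This choice of $b$ makes $\psi(r_+)=\psi(r_-)$. Call the common value $\Lambda$, and define
\[
k^*=z^2/\Lambda .
\]
For $\epsilon\le1/2$ we have $r_-<1<r_+<1.83$ and $\Lambda=\Theta(\epsilon^2)$. As $\epsilon\to0$, $r_\pm=1\pm\epsilon+O(\epsilon^2)$ and $\Lambda\sim\epsilon^2/2$.

\begin{theorem}\label{thm_est}
Let $0<\epsilon,\delta\le1/3$. As $\epsilon\delta\to0$ and $d_0\to0$, at arbitrary relative rates, the cost of estimation is
\[
(1+o(1))\,\frac{k^*}{2}\,\log_2\frac1{d_0}\quad\text{bits}.
\]
\end{theorem}

Thus each halving of $d_0$ costs $z^2/\epsilon^2$ bits at fixed confidence, and $\ln(1/\delta)/\Lambda$ bits at high confidence. The proof occupies Sections~\ref{sec_upper}--\ref{sec_high}. By passing to subsequences, we may assume that $\epsilon$ and $\delta$ converge. Below, $\eta>0$ is a small constant that is sent to zero last. We write $C$ for absolute constants and $C_\eta$ for constants depending only on $\eta$.

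\subsection{The Estimator}\label{sec_upper}

Use $\mathcal{C}_k$ with $k=\lceil(1+\eta)k^*\rceil$. Since $k\to\infty$ and $\ln(1/\delta)=O(k)$, overflow has probability $o(\delta)$ for a large constant $R$.

If $\epsilon$ has a positive limit, take $\hat d=S/b$. It succeeds when $1/r_+\le S/d\le1/r_-$. Here $\delta\to0$ and $z^2\sim2\ln(1/\delta)$. By (\ref{eqn_round}) and (\ref{eqn_chernoff}), it fails with probability at most $2e^{-k(\Lambda-o(1))/2}=o(\delta)$.

If $\epsilon\to0$, we must correct the bias from rounding. The variance of randomized rounding has an explicit Fourier series, which gives
\[
\mu(d):=EW_j^2=d+w^2\sum_{l\ge1}\frac{1-e^{-2\pi^2l^2d/w^2}}{\pi^2l^2}.
\]
Since $\mu'\ge1$, the estimator $\hat d=\mu^{-1}(S)$ satisfies $|\hat d-d|\le|S-\mu(d)|$. Uniformly in $d\ge d_0$, the variables $W_j^2/d$ are subexponential and have variance $2+o(1)$.

If also $\delta\to0$, Bernstein's inequality bounds the failure probability by $2e^{-k\epsilon^2/(4+o(1))}=o(\delta)$. Otherwise, the Berry--Esseen theorem bounds it by $2-2\Phi(z\sqrt{1+\eta})+o(1)$, whose limit is below that of $\delta$. With (\ref{eqn_length}), this proves the upper bound.

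\subsection{From Distances to Time}\label{sec_reduce}

Apply any code and estimator to $X_0,X_t$, where
\[
t_0:=\max\{d_0,\ C_\eta k^*/D\}\le t\le t_1:=\eta .
\]
By the binomial Chernoff bound, the actual squared distance is within a factor $1\pm\eta\epsilon$ of $d(t)$, except with probability $\eta\delta$. In that case it is at least $d_0$.

Also $td'(t)/d(t)=t/(e^t-1)\ge1-\eta$. The times compatible with a given $\hat d$ therefore form an interval of logarithmic length at most $(1+C\eta)\ln\frac{1+\epsilon}{1-\epsilon}$. This yields a function $\hat t$ of the state that estimates $t$ with relative error $(1+C\eta)\epsilon$ and failure probability $(1+\eta)\delta$.

These changes of parameters multiply $k^*$ by $1-O(\eta)$. We have $H\le B\ln2$, and $t_0=d_0$ for large $D$. So the lower bound follows from the next lemma.

\begin{lemma}\label{lem_time}
Let $\epsilon,\delta\le1/2$. Suppose a function $\hat t$ of the state of a chain as in Section~\ref{sec_chain} satisfies $\Pr_t(|\hat t/t-1|>\epsilon)\le\delta$ for all $t\in[t_0,t_1]$. As $\epsilon\delta\to0$ and $t_1/t_0\to\infty$,
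\[
H\ge(1-o(1))\,\frac{k^*}{2}\,\ln\frac{t_1}{t_0}.
\]
\end{lemma}

A bound on Fisher information does not suffice here, because the error of an arbitrary code need not be close to normal. We treat $\lim\delta>0$ and $\delta\to0$ separately.

\subsection{Fixed Confidence}\label{sec_fixed}

Suppose $\lim\delta>0$, so that $\epsilon\to0$. We will reveal an entire path to the estimator, in a model whose log-likelihood is nearly quadratic. The last step is the Bayes argument familiar from sequential estimation of a normal mean (cf.~\cite{SW}).

Fix $t\in[2t_0,t_1/2]$ and rescale time so that $t=1$. Put $\gamma=\epsilon^{2/3}$ and $G=G(1+\gamma)$. We claim that, uniformly in $t$,
\begin{align}\label{eqn_claim}
\epsilon^2G\ge z^2-o(1).
\end{align}
Since $z^2/\epsilon^2\sim k^*/2$ and $\int G(t)\,dt/t\le H$, this proves Lemma~\ref{lem_time} in the present case. To prove (\ref{eqn_claim}), we may assume $\epsilon^2G\le z^2$.

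\medskip\noindent\textbf{Two estimates.} For $|\theta|\le\gamma$ and $0<s\le1$, let $\tau=\tau(s)=s+\theta s^2$ and
\[
\xi_s(i,j)=\frac{p_s(i)-p_s(j)}{p_s(i)+p_s(j)}=\tanh\Big(\frac12\ln\frac{p_s(i)}{p_s(j)}\Big).
\]
For a time-dependent array $\zeta$, write $\|\zeta\|^2=\int_0^14s^2\sum_{i,j}a_{ij}p_\tau(i)\zeta(i,j)^2\,ds$. Using $|\tanh y|\le|y|$ and a change of variables,
\begin{align}\label{eqn_n1}
\|\xi_\tau\|^2\le\int_0^12s^2\cE(\tau)\,ds\le(1+C\gamma)G .
\end{align}
Let $K$ and $\lambda_{ij}$ be as in (\ref{eqn_clock}). Lemma~\ref{lem_edge} with $\alpha=\dot\tau-\frac12$ and $\kappa=\frac12$ gives
\[
K'(s)+\frac12\sum_{i,j}a_{ij}p_\tau(i)\big(e^{\lambda_{ij}}-1-\lambda_{ij}\big)\le\frac{(\dot\tau-1)^2}{2}\,\cE(\tau).
\]
On each edge, $(\xi_\tau-\xi_s)^2\le\min\{4,\lambda^2/4\}\le C(e^\lambda-1-\lambda)$. Integrating, and using $K(1)\ge0=K(0+)$, we obtain
\begin{align}\label{eqn_n2}
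\|\xi_\tau-\xi_s\|^2\le C\gamma^2G .
\end{align}

\medskip\noindent\textbf{Two path models.} Let $\mathbb{P}_\theta$ and $\mathbb{Q}_\theta$ be the laws of chains on $[0,1]$ with initial density $p_0$ and respective jump rates
\[
\cL_{ij}\big(1+2\theta s\,\xi_{\tau(s)}(i,j)\big),\qquad \cL_{ij}\big(1+2\theta s\,\xi_s(i,j)\big).
\]
With the first rates and density $p_\tau$, the net flow from $i$ to $j$ is $\dot\tau a_{ij}(p_\tau(i)-p_\tau(j))$. So $p_{\tau(s)}$ solves the forward equation of $\mathbb{P}_\theta$. In particular, the final state has density $p_{1+\theta}$.

The divergence between two such path laws is the expected time integral of $\sum_j[A\ln(A/A')-A+A']$, where $A,A'$ are the two rates of jumping to $j$. Each summand is at most $(A-A')^2/A'$. Hence, by (\ref{eqn_n2}),
\[
\KL(\mathbb{P}_\theta\|\mathbb{Q}_\theta)\le C\gamma^4G=o(1).
\]
By Pinsker's inequality, the two laws are $o(1)$ apart in total variation.

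For each jump of a path, say from $i$ to $j$ at time $s$, record the number $2s\,\xi_s(i,j)\in[-2,2]$. Call these numbers $\zeta_n$, and let $V=\sum_n\zeta_n^2$. By (\ref{eqn_n1}) and (\ref{eqn_n2}),
\begin{align}\label{eqn_V}
E_{\mathbb{P}_\theta}V\le(1+2\gamma)\|\xi_s\|^2\le(1+C\gamma)G .
\end{align}
In the model $\mathbb{Q}_\theta$, the log-likelihood $l(\theta)$ is $\sum_n\ln(1+\theta\zeta_n)$ plus an affine function of $\theta$. Therefore
\[
l''(\theta)\ge-V',\qquad\text{where } V'=\frac{V}{(1-2\gamma)^2}+\frac1{\epsilon\beta},\quad\beta=\sqrt{\epsilon\gamma}.
\]

\medskip\noindent\textbf{The posterior.} Give $\theta$ the uniform prior on $[-\gamma,\gamma]$. Put $\hat\theta=\hat t-1$, evaluated at the final state, and $\epsilon'=(1+\gamma)\epsilon$. The event $|\hat\theta-\theta|\le\epsilon'$ has probability at least $1-\delta$ under $\mathbb{P}$, and so at least $1-\delta-o(1)$ under $\mathbb{Q}$. Its part with $|\hat\theta|>\gamma-\beta$ has probability at most $(\beta+\epsilon')/\gamma=o(1)$.

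For a path with $|\hat\theta|\le\gamma-\beta$, the function
\[
y\longmapsto e^{V'y^2/2}\big(e^{l(\hat\theta+y)}+e^{l(\hat\theta-y)}\big)
\]
is even and convex on $[-\beta,\beta]$, and hence nondecreasing on $[0,\beta]$. Let $F(y)=2\Phi(\sqrt y)-1$. It follows that the posterior probability of $|\hat\theta-\theta|\le\epsilon'$ is at most $F(\epsilon'^2V')/F(\beta^2V')$. The denominator is at least $F(\beta/\epsilon)=1-o(1)$.

The function $F$ is bounded and concave. Returning to $\mathbb{P}$ and using (\ref{eqn_V}),
\[
1-\delta\le E_{\mathbb{P}}F(\epsilon'^2V')+o(1)\le F\big(\epsilon^2G+o(1)\big)+o(1).
\]
Since $F(z^2)=1-\delta$, this proves (\ref{eqn_claim}).

\subsection{High Confidence}\label{sec_high}

Now let $\delta\to0$, with any $\epsilon\le1/2$. We divide the entropy loss $\cE$ among the possible outputs of the estimator, and show that each output must pay for both of its tails. Again rescale a given time $t$ to $1$.

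For a positive function $g$ of the state and $0<s\le1$, put
\[
g_s=e^{(1-s)\cL}g,\qquad f_{ij}=p_s(i)g_s(j),\qquad \cE_g(s)=\Sigma(f).
\]
Up to normalization, $a_{ij}f_{ij}$ are the flows of the Doob transform of the chain by $g$. Also let $m(s)=\langle p_s,g\rangle$ for all $s\ge0$.

\begin{lemma}\label{lem_split}
(a) If $\sigma\in C^1[0,1]$, $\sigma(0)=0$ and $\dot\sigma>0$, then
\[
m(1)\ln\frac{m(1)}{m(\sigma(1))}+(\sigma(1)-1)\,m'(1)\le\int_0^1\frac{(\dot\sigma-1)^2}{4\dot\sigma}\,\cE_g(s)\,ds .
\]
(b) If $M$ positive functions $g^l$ sum to one, then $\sum_l\cE_{g^l}-\cE$ is nonnegative, and its integral over $[0,1]$ is at most $\ln M$.
\end{lemma}
\pf By (\ref{eqn_form}), for any $\varphi$ with increments $\lambda_{ij}$,
\begin{align}\label{eqn_flow}
\langle\partial_s(p_sg_s),\varphi\rangle=\sum_{i,j}a_{ij}f_{ij}\lambda_{ij}.
\end{align}

(a) Let $\tilde g_s=e^{(\sigma(1)-\sigma(s))\cL}g$, $\varphi=\ln(\tilde g_s/g_s)$ and $A(s)=\langle p_sg_s,\varphi\rangle$. Then $A(1)=0$, and Jensen's inequality gives $A(0)\le m(1)\ln[m(\sigma(1))/m(1)]$. We have $\langle p_s,\cL g_s\rangle=m'(1)$ and
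\[
\langle p_sg_s,\cL\tilde g_s/\tilde g_s\rangle=\sum_{i,j}a_{ij}f_{ij}(e^{\lambda_{ij}}-1)+m'(1).
\]
Together with (\ref{eqn_flow}), these identities give
\[
A'(s)=\sum_{i,j}a_{ij}f_{ij}\big[\lambda_{ij}-\dot\sigma(e^{\lambda_{ij}}-1)\big]+(1-\dot\sigma)\,m'(1).
\]
Apply Lemma~\ref{lem_edge} and integrate.

(b) Since $\sum_lg_s^l=1$, the definition of $\Sigma$ gives
\[
\sum_l\cE_{g^l}(s)-\cE(s)=\sum_{i,j}a_{ij}p_s(i)\sum_lg_s^l(j)\ln\frac{g_s^l(j)}{g_s^l(i)}\ge0 .
\]
By (\ref{eqn_flow}), this is the derivative of $\sum_l\langle p_sg_s^l,\ln g_s^l\rangle$, which lies in $[-\ln M,0]$. \eop

\noindent\textbf{Two families of clocks.} For $r=r_\pm$ and $t=1$, the clock (\ref{eqn_quad}) has derivative bounded away from zero, because $r_\pm<1.83$. Let $\sigma_\pm:[0,1]\to[0,r_\pm]$ be its inverse, and put $\omega_\pm=(\dot\sigma_\pm-1)^2/(4\dot\sigma_\pm)$. Then $0\le\omega_\pm\le C\epsilon^2$. The calculation in Theorem~\ref{thm_law} gives
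\begin{align}\label{eqn_omega}
\int_0^1\omega_\pm(s)\,\frac{ds}{s}=\int_0^{r_\pm}\frac{(\dot\tau-1)^2}{4\tau}\,ds=\psi(r_\pm)=\Lambda .
\end{align}
For $\kappa>0$, define $\sigma_\pm^\kappa$ by $\sigma_\pm^\kappa(0)=0$ and
\[
\dot\sigma_\pm^\kappa=\left(\frac{\sqrt{\kappa+\omega_\pm}+\sqrt{\omega_\pm}}{\sqrt{\kappa+\omega_\pm}-\sqrt{\omega_\pm}}\right)^{\pm1},
\qquad\text{so that}\quad\frac{(\dot\sigma_\pm^\kappa-1)^2}{4\dot\sigma_\pm^\kappa}=\frac{\omega_\pm}{\kappa}.
\]
Note that $\sigma_\pm^1=\sigma_\pm$. For $\kappa\ge\eta$, we have $|\sigma_\pm^\kappa(1)-1|\le C_\eta\epsilon$ and $1/C_\eta\le\sigma_\pm^\kappa(1)\le C_\eta$. We restrict the original time $t$ to $[C_\eta t_0,t_1/C_\eta]$, so that the guarantee on $\hat t$ applies at all these endpoints.

The functions $\Gamma_\pm(\kappa)=\pm\ln\sigma_\pm^\kappa(1)$ are decreasing and convex. For $\Gamma_+$, note that $\partial_\kappa\ln\dot\sigma_+^\kappa=-\kappa^{-1}\sqrt{\omega_+/(\kappa+\omega_+)}$ increases with $\kappa$, and that an integral of log-convex functions is log-convex. For $\Gamma_-$, note that $\dot\sigma_-^\kappa=1-2\sqrt{\omega_-}/(\sqrt{\kappa+\omega_-}+\sqrt{\omega_-})$ is increasing and concave in $\kappa$.

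Let $\alpha_\pm=-\Gamma_\pm'(1)\ge0$. Then
\[
\alpha_+=\frac1{r_+}\int_0^1\dot\sigma_+\,\frac{\dot\sigma_+-1}{\dot\sigma_++1}\,ds\ge\frac{r_+-1}{2r_+}\ge\frac\epsilon C .
\]
Define $\omega=(\alpha_+\omega_++\alpha_-\omega_-)/(\alpha_++\alpha_-)$. By (\ref{eqn_omega}), $\int_0^1\omega(s)\,ds/s=\Lambda$.

\medskip\noindent\textbf{The cost of one output.} Split $[1-\epsilon,1+\epsilon]$ into $M-1=\lceil1/\eta\rceil$ equal intervals. For $l\ge1$, let $A_l$ be the set of states at which $\hat t$ lies in the $l$-th interval. Let $A_0$ contain the remaining states. Put $g^l=(1-\delta)1_{A_l}+\delta/M$ and $m_l(s)=\langle p_s,g^l\rangle$. Then $m_0(1)\le2\delta$.

Fix $l\ge1$. We claim that
\begin{align}\label{eqn_class}
\int_0^1\omega\,\cE_{g^l}\,ds\ge(1-C\eta)L_l,\qquad L_l:=m_l(1)\ln\frac{m_l(1)}{2\delta}-C_\eta\epsilon\,|m_l'(1)| .
\end{align}
This is trivial if $L_l\le0$. Otherwise, set
\[
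\kappa_\pm=\eta+\frac1{L_l}\int_0^1\omega_\pm\,\cE_{g^l}\,ds,\qquad s_\pm=\sigma_\pm^{\kappa_\pm}(1).
\]
For these clocks, the right side of Lemma~\ref{lem_split}(a) is less than $L_l$. Hence $m_l(s_\pm)>2\delta$, and $A_l$ has probability greater than $\delta$ at both times $s_\pm$.

The $l$-th interval must therefore meet $[(1-\epsilon)s,(1+\epsilon)s]$ for both $s=s_+$ and $s=s_-$. Its endpoints have ratio at most $1+4\eta\epsilon$, so
\[
\Gamma_+(\kappa_+)+\Gamma_-(\kappa_-)=\ln\frac{s_+}{s_-}\le\ln\frac{1+\epsilon}{1-\epsilon}+4\eta\epsilon=\Gamma_+(1)+\Gamma_-(1)+4\eta\epsilon .
\]
Convexity gives $\alpha_+(\kappa_+-1)+\alpha_-(\kappa_--1)\ge-4\eta\epsilon$. Dividing by $\alpha_++\alpha_-\ge\epsilon/C$ proves (\ref{eqn_class}).

\medskip\noindent\textbf{Summing over outputs and scales.} We have
\[
\sum_l|m_l'(1)|\le\sqrt{J(1)}\le\sqrt{G(1)},\qquad\sum_{l\ge1}m_l(1)\ln m_l(1)\ge-\ln M .
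\]
Sum (\ref{eqn_class}) over $l\ge1$ and apply Lemma~\ref{lem_split}(b). Use $m_0(1)\le2\delta$ and $C_\eta\epsilon\sqrt G\le\eta\Lambda G+C_\eta'$. In the original time units, this gives
\[
\int_0^t\omega(s/t)\,\cE(s)\,ds+\eta\Lambda\,G(t)\ge(1-C\eta)\ln\frac1\delta-C_\eta .
\]
Integrate against $dt/t$ over $[C_\eta t_0,t_1/C_\eta]$. By (\ref{eqn_omega}) and Theorem~\ref{thm_law}, the left side contributes at most $(1+\eta)\Lambda H$. Since $\ln(1/\delta)/\Lambda\sim k^*/2$, letting $\eta\to0$ completes the proofs of Lemma~\ref{lem_time} and Theorem~\ref{thm_est}. \eop

\subsection{Binary Data}

Because the hard inputs lie on a cube, we also obtain the cost of sketching Hamming distance, with no promise on the inputs.

\begin{theorem}
Let $0<\epsilon,\delta\le1/3$, with $k^*\to\infty$ and $D/k^*\to\infty$. Estimating Hamming distance on $\{0,1\}^D$ with relative error $\epsilon$ and failure probability $\delta$ takes $(1+o(1))\frac{k^*}2\log_2(D/k^*)$ bits. This holds both for sketches and for one-way communication with shared randomness.
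\end{theorem}
\pf For the lower bound, use Section~\ref{sec_reduce} with $t_0=C_\eta k^*/D$.

For the upper bound, let $n_0=k^*/\ln(D/k^*)$. Theorem~\ref{thm_est}, with $d_0=4n_0/D$ and failure probability $\delta-\delta/k^*$, handles Hamming distances above $n_0$. Append
$\lceil n_0\log_2(eD/n_0)+\log_2(k^*/\delta)\rceil=O(k^*)$
random parities. Except with probability $\delta/k^*$, no other vector of weight at most $n_0$ has the same parities as $u\oplus v$. So distances at most $n_0$ are recognized and computed exactly. \eop

\subsection{A Fixed Number of Projections}

Under squared error, optimality holds for each $k$ separately, including $k=1$.

\begin{theorem}\label{thm_mse}
Fix $k\ge1$ and let $d_0\to0$. Every code with at most $(1+o(1))\frac k2\log_2(1/d_0)$ bits has worst-case risk $E(\hat d/d-1)^2\ge\frac2{k+2}-o(1)$ in high enough dimension. Quantizing $k$ projections attains this risk with that many bits.
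\end{theorem}
\pf For attainment, use $\mathcal{C}_k$ with $R=\ln(1/d_0)$, which preserves (\ref{eqn_length}). Take $\hat d=kS/(k+2)$, and $\hat d=0$ on overflow. By (\ref{eqn_round}), the risk tends to $E(\chi_k^2/(k+2)-1)^2=2/(k+2)$.

Conversely, suppose the risk is $\mathcal{R}\le1$, and clip $\hat d$ to $[d_0,4]$. For large $D$ and all $t\in[d_0,\eta]$, the coded chain has $E_t(\hat d/d(t)-1)^2\le\mathcal{R}+\eta$. Let $\beta(t)$ and $s(t)$ be the mean and standard deviation of $\hat d/d(t)$, so $0\le\beta\le3$. The Cram\'er--Rao inequality gives $t\beta'+\beta\,td'(t)/d(t)\le s\sqrt J$. Add $1-\beta$ to both sides and apply Cauchy--Schwarz:
\[
1+t\beta'(t)-C\eta\le\sqrt{(\mathcal{R}+\eta)(1+J(t))}.
\]
Now average over $\ln t$. The term $t\beta'$ averages to $o(1)$, and by Theorem~\ref{thm_law}, $J$ averages to at most $k/2+o(1)$. Jensen's inequality and $\eta\to0$ give $\mathcal{R}\ge1/(1+k/2)-o(1)$. \eop

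\section{Conclusion}

The compromise in choosing $w$ for 2-bit projections is an instance of a constraint on all data-independent codes. A code has a fixed amount of information to distribute over similarity levels, and Theorem~\ref{thm_gauss} gives that amount exactly. When the range of levels is wide, uniformly quantized Gaussian projections use all of it. They are optimal to first order for re-ranking at every approximation factor, and for estimation at high accuracy or high confidence. Leaving the query uncompressed saves nothing at this order.

The conservation law holds for every code length, but our exact costs are asymptotic in the range of distances. We have not determined the cost for a fixed $d_0$, or the constant when $\epsilon$ and $\delta$ are both fixed.

\end{document}
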